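# Cooperative Learning with Memory Loss: A Bandwidth Threshold for Network Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cooperative hypothesis testing over directed, asynchronous and lossy networks whose agents may crash and restart with empty memory. There are $n$ agents, messages have $B$ bits, and senders are not told who hears them. Each agent makes at least $M$ observations between restarts, and information that is not erased spreads within $L$ iterations. For schedules independent of the data, we show that calibrated beliefs can be guaranteed a fraction $\min\{1,BM/(nL)\}$ of the centralized learning rate, and no more, up to factors logarithmic in $n$ and the horizon. This holds when $M\ge4L$ and both $L$ and $B$ are at least logarithmic. The upper bound covers all interactive rules at arbitrarily long horizons, and it uses a correctly specified model with weak signals. With memory loss, the cost of the network is therefore no longer a transient. The matching rule needs no identities, time-stamps, out-degrees or ordered delivery.

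## I. Introduction

In cooperative learning, a group of agents must identify the hypothesis that best explains their joint observations, although each agent sees only its own data and a few messages. Non-Bayesian rules solve this problem by alternating local updates with the pooling of beliefs [2]–[5]. Their main promise is *network independence*: after a transient, the speed of learning does not depend on the communication graph.

Mojica-Nava, Yanguas-Rojas and Uribe [1] pursued this promise under asynchrony, delays and message losses, using the robust push-sum method of [6], [7]. For fixed networks, finer analyses place the effect of the graph below the leading error exponent [8]. In random networks the exponent can degrade, because an agent may be cut off for a long time [9].

These works assume that agents keep their memory. The running products in [1], for example, record the whole past of every link. Su and Vaidya [10] allow crashes, but a crashed agent never returns. Limits for open systems concern the tracking of a changing average [11]. Communication lower bounds are known for computing sums in directed or failure-prone networks [12], [13]. They concern accurate answers on worst-case inputs, and so do not limit learning, where the data are independent of the network and an unevenly weighted sum may be a good statistic.

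We ask whether network independence survives when agents restart with empty memory. For the schedules of Section II, the answer is governed by
$$\Gamma=\frac{BM}{nL}.$$
This is the message size divided by the number $nL/M$ of restarts that can occur, on average, while one piece of news crosses the network.

- We give a rule whose beliefs are exact posteriors of a subset of the data. If $M\ge4L$ and a message can hold one belief vector, it attains a fraction $\min\{1,\Gamma\}$ of the centralized rate, up to a logarithmic factor for a fixed number of hypotheses.
- We prove that no rule attains a fraction larger than $O(\Gamma\log^4n)$, if $M\ge L\ge\log_2n$. The hard instance has weak sensors and uninformed relays, and its running agents are never disconnected for more than $L$ iterations.
- For statistically identical agents with weak signals, we prove the upper bound $O(\Gamma^{1/5})$. Linear speedup thus fails whenever $\Gamma\to0$.

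The rule adapts the longest-chain principle [16], its analysis through isolated blocks [17], and parallel chains [18]. The upper bounds use the information-theoretic argument for set disjointness [14] and a decomposition over players in the spirit of [15]. The new ingredient is a hierarchy of decoys, in which each level hides the next and only the smallest is left unprotected.

Section II states the model and the results. Section III analyzes the rule, Section IV proves the upper bounds, and Section V concludes.

**Notation:** Agents are indexed by $i,j$ and iterations by $k,t$. We write $x^\pm=\max\{\pm x,0\}$. Logarithms are natural unless a base is shown, and mutual information $\mathsf I$ is in bits. The letters $C,C_0$ denote absolute constants, and $C$ may change between lines.

## II. Learning with Memory Loss: Problem Statement, Network Model, and Results

### A. Problem Statement

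Whenever agent $i\in\{1,\dots,n\}$ is awake at iteration $k\ge1$, it observes $X^i_k\sim P^i$ in a finite alphabet. All observations are independent. The agent has a likelihood $P^i_\theta$ for each $\theta$ in a set $\Theta$ of $m$ hypotheses. As in [1], the goal is to minimize
$$F(\theta)=\sum_i D_{KL}(P^i\|P^i_\theta).$$
We write $\mathbb E_\theta$ for expectation when $P^i=P^i_\theta$ for all $i$.

Fix two hypotheses $\theta,\theta'$, and let $N_j(k)$ count the observations of agent $j$ up to time $k$. Define
$$\Delta_j=D_{KL}(P^j\|P^j_{\theta'})-D_{KL}(P^j\|P^j_\theta),\qquad \Phi(k)=\sum_j\Delta_jN_j(k).$$
Our benchmark $\Phi(k)$ is the expected log-belief ratio of a centralized Bayesian observer. It equals $k(F(\theta')-F(\theta))$ if all agents are always awake.

Any positive learning rate can be inflated by raising beliefs to a power. To exclude this, we call the beliefs $\mu_i^\theta(k)$ *calibrated* if
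$$\mathbb E_{\theta'}\big[\mu_i^\theta(k)/\mu_i^{\theta'}(k)\big]\le e\quad\text{for all }\theta,\theta'.$$
For a Bayesian posterior with uniform prior this expectation is $1$. The constant $e$ leaves room for rounding.

### B. Network Model

The time line of each agent consists of *lives*, possibly separated by periods in which the agent is down. Every life starts with empty memory. During a life, the agent may be awake or asleep.

An *event* is a pair $(i,k)$ with $i$ awake at $k$. At an event, the agent reads its inbox, observes $X^i_k$, updates its memory and broadcasts one message. A message may be read at any set of later events, which allows losses, delays, duplicates and reordering. The sender is not told this set.

A *schedule* specifies the lives, the events and the ordered inboxes. It is independent of the observations and of the agents' random choices.

An event *influences* itself, the later events of its life, and the events that read its message. We extend this relation by transitivity. An event is *mature* if at least $L$ events precede it in its life. An event at time $k$ is *remembered* if it influences some event at time $k+L$ or later.

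**Assumption 1.** The schedule is *admissible*, that is:

- (a) Every life that ends contains at least $M$ events.
- (b) Every remembered event at time $k$ influences all mature events at times $k+L$ and later.

Part (b) says that whatever is not erased within $L$ iterations reaches every agent that has been running for a while. With unlimited messages, flooding would deliver all but the last $L$ observations of each life. The network model of [1] has no restarts, and it satisfies Assumption 1 for a finite $L$ and every $M$.

**Assumption 2.** There is $\beta>0$ with $P^i_\theta(x)\ge\beta$ for all $i,\theta,x$.

### C. Learning Algorithm and Main Results

Each agent stores $s$ *ledgers*. Ledger $c$ consists of a height $h_c$ and a vector $z_c\in\mathbb R^m$ of log-likelihoods. New evidence waits in a private buffer $y$ until it is committed to a ledger.

> **Algorithm 1: Ledger learning at agent $i$** (parameters $s,p,L$)
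>
> At the start of each life, set $y$ and all $h_c,z_c$ to zero. At each event $(i,k)$:
>
> 1. For each message $(h'_c,z'_c)_{c\le s}$ in the inbox and each $c$ with $h'_c>h_c$, set $(h_c,z_c)\gets(h'_c,z'_c)$.
> 2. Set $y(\theta)\gets y(\theta)+\log P^i_\theta(X^i_k)$ for all $\theta$.
> 3. If the event is mature, then with probability $p$ *commit*: draw $c$ uniformly and set $h_c\gets h_c+1$, $z_c\gets z_c+y$, $y\gets0$.
> 4. Broadcast $(h_c,z_c)_{c\le s}$ and set $\mu_i^\theta(k)\propto\exp\sum_cz_c(\theta)$.

**Theorem 1 (Achievable rate).** *Let Assumptions 1 and 2 hold with $M\ge4L$, and let $1\le s\le n$. Set*
$$\gamma=\frac{sM}{nL},\qquad p=\frac{\min\{\gamma,\sqrt\gamma\}}{4M},\qquad \eta=\max\Big\{\frac{\min\{1,\gamma\}}{80},\,1-\frac7{\sqrt\gamma}\Big\}.$$
*Then the following hold at every mature event $(i,k)$.*

*(a) The belief is the posterior, from a uniform prior, of a set of distinct observations selected independently of their values. In expectation, this set contains at least $\eta(N_j(k)-M)$ observations of each agent $j$.*

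*(b) For every $x>0$, with probability at least $1-2e^{-x}$,*
$$\log\frac{\mu_i^\theta(k)}{\mu_i^{\theta'}(k)}\ge\eta\sum_j\Delta_j^+(N_j(k)-M)-\sum_j\Delta_j^-N_j(k)-4M\log(1/\beta)\sqrt{nkx}.$$

Suppose that all agents are always awake. Taking $x=2\log k$ and applying the Borel–Cantelli lemma gives, almost surely along mature events,
$$\limsup_{k\to\infty}\frac1k\log\frac{\mu_i^{\theta'}(k)}{\mu_i^{\theta}(k)}\le-\big(F(\theta')-F(\theta)\big)+(1-\eta)\sum_j\Delta_j^+ .$$
If $\theta$ is the true hypothesis, the right side is $-\eta F(\theta')$. Without restarts, $M$ can be chosen freely, so one ledger gives any $\eta<1$. The rate stated in [1] corresponds to $\eta=1/n$.

**Remark 1.** For a horizon $k$, round each log-likelihood to the nearest multiple of $1/(nk)$. This changes log-belief ratios by at most $1$, so the beliefs remain calibrated. For fixed $\beta$, a message then has $O(sm\log(nk))$ bits.

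For the converse, a *$B$-bit rule* is any rule with messages in $\{0,1\}^B$. It may use unlimited computation, unlimited memory within a life, shared randomness, a global clock and permanent identities. Receivers learn the sender and sending time of each message. The *view* of an agent is everything available to it in its current life.

The hard models have two hypotheses. A *sensor* observes a sign $x\in\{-1,1\}$, with
$$P_{\theta_0}(x)=\frac12,\qquad P_{\theta_1}(x)=\frac{e^{\alpha x}}{2\cosh\alpha},\qquad 0<\alpha\le1 .$$
A *relay* observes a constant. Assumption 2 holds with $\beta=1/10$. We compute $\Phi$ for the pair $(\theta_0,\theta_1)$ with $\theta_0$ true.

**Theorem 2 (Main Result).** *Let $n\ge16$, $B\ge1$ and $M\ge L$. In each case below, there is a distribution over admissible schedules in which one agent, the hub, is always awake and never restarts, with the following property. For every $B$-bit rule and every $k\ge M$, the laws $Q_0^k,Q_1^k$ of the hub's view at time $k$ under $\theta_0,\theta_1$ satisfy the stated bound.*

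*(a) If $L\ge\log_2n$ and $\alpha^2\le1/(M\log n)$, then for a network of $\Theta(n/\log n)$ sensors, the other agents being relays,*
$$D_{KL}(Q_0^k\|Q_1^k)\le C\,\Gamma\log^4n\cdot\Phi(k).$$

*(b) If $L\ge3$ and $\alpha^2\le1/(M\sqrt n)$, then for a network of $n$ sensors,*
$$D_{KL}(Q_0^k\|Q_1^k)\le C\,\Gamma^{1/5}\,\Phi(k).$$

*In both cases, a constant fraction of the sensors is awake at every iteration.*

Theorem 2 does not assume calibration. Write its bounds as $\varepsilon\Phi(k)$. By the Bretagnolle–Huber inequality [19, Ch. 2], the two error probabilities of any decision by the hub sum to at least $\frac12e^{-\varepsilon\Phi(k)}$. The centralized test has error probabilities at most $e^{-\Phi(k)/8}$, by the Bhattacharyya bound.

To combine the theorems, say that a rule *secures the fraction $\eta\in[0,1]$ at horizon $k$* if the following holds on every admissible schedule. At every mature event $(i,k)$ the beliefs are calibrated, and for every true hypothesis $\theta$ and every $\theta'$,
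$$\mathbb E_\theta\log\frac{\mu_i^\theta(k)}{\mu_i^{\theta'}(k)}\ge\eta\sum_j\Delta_j(N_j(k)-M)-1 .$$
Let $\eta^*$ be the supremum of the fractions that $B$-bit rules can secure for every model with $m=2$ and $\beta=1/10$. The rule may depend on the model.

**Corollary 1.** *If $n\ge16$, $L\ge\log_2n$, $M\ge4L$, $k\ge4M$ and $B\ge C_0\log(nk)$, then*
$$\frac1C\min\Big\{1,\frac{\Gamma}{\log(nk)}\Big\}\le\eta^*\le\min\{1,C\,\Gamma\log^4n\}.$$

In the worst case, and up to logarithms, the network therefore pools the evidence of only $BM/L$ agents, however large it is.

**Remark 2.** In the hard schedules, individual links fail for a whole life while the running agents stay connected. Theorem 2 does not cover the narrower setting in which every link of a known graph delivers many times per life.

## III. Convergence Analysis

The *batch* of a commit is the set of observations in the buffer at that moment. The *height* of a commit is the new value of $h_c$. Induction over time gives three properties of each ledger.

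1. A ledger of height $h$ held at an event is the sum of the batches of $h$ commits to that ledger. They have heights $1,\dots,h$, and all influence the event.
2. The height held at an event is the largest height of a commit to that ledger that influences the event, or zero if there is none.
3. A commit is strictly higher than every other commit to the same ledger that influences it.

Fix a mature event $f=(i,k)$. Call a commit *safe* if at least $L$ further events of its life occur by time $k$, and no other commit to the same ledger occurs at time distance less than $L$.

**Lemma 1.** *Every safe commit belongs to the corresponding ledger held at $f$.*

*Proof.* Let the safe commit $v$ have time $t$ and height $h$. It is remembered and $t\le k-L$, so it influences $f$. By properties 1 and 2, the ledger at $f$ contains a commit $v'$ of height $h$, made at some time $t'$. Suppose that $v'\ne v$, so that $|t-t'|\ge L$.

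If $t'\le t-L$, then $v'$ is remembered, because it influences $f$. Hence it influences the mature event $v$. If $t'\ge t+L$, then $v$ influences the mature event $v'$. Both cases contradict property 3. ∎

*Proof of Theorem 1.* Batches are disjoint, and each commit has one ledger and one height. No observation is therefore counted twice. Commits and adoptions do not depend on observed values. This proves the first sentence of (a).

Give each mature event an independent *mark*, equal to $0$ if it does not commit and to the chosen ledger otherwise. Let $U_j$ be the sum of $\min\{|\text{batch}|,M\}$ over the safe commits of agent $j$. By Lemma 1, the belief at $f$ contains at least $U_j$ observations of $j$.

Consider a life with $\nu$ events up to time $k$, and its $u$-th observation, where $L<u\le\nu-L$. Put $r=\nu-L-u+1$. With probability $1-(1-p)^{\min\{r,M\}}$, there is a commit among the $\min\{r,M\}$ events starting with the $u$-th. Condition on the marks of these events up to the first such commit. Fewer than $2nL$ events lie at time distance less than $L$ from it, so it is safe with probability at least $1-2nLp/s=1-2pM/\gamma$.

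The life thus contributes at least $(1-2pM/\gamma)G(\nu)$ to $\mathbb EU_j$, where
$$G(\nu)=\sum_{r=1}^{\nu-2L}\big(1-(1-p)^{\min\{r,M\}}\big).$$
The increments of $G$ are nondecreasing and $G(0)=0$, so $G(\nu)\ge\nu G(M)/M$ for $\nu\ge M$. Only the last life of an agent can have $\nu<M$. Therefore
$$\mathbb EU_j\ge\eta_0\,(N_j(k)-M)^+,\qquad \eta_0=\Big(1-\frac{2pM}{\gamma}\Big)\frac{G(M)}M .$$

We now check that $\eta_0\ge\eta$. The first factor of $\eta_0$ is always at least $1/2$.

If $\gamma\le1$, then $pM=\gamma/4$ and $1-(1-p)^r\ge\frac78pr$ for $r\le M$. Since $M-2L\ge M/2$, we get $G(M)\ge\frac7{64}pM^2$ and $\eta_0\ge\gamma/80$.

If $\gamma\ge1$, then $p\ge1/(4M)$, and monotonicity of $G$ in $p$ gives $\eta_0\ge1/80$. Moreover, $G(M)\ge M-2L-1/p$ and $L/M\le1/\gamma$. Hence
$$\eta_0\ge1-\frac1{2\sqrt\gamma}-\frac2\gamma-\frac4{\sqrt\gamma}\ge1-\frac7{\sqrt\gamma}.$$
This completes (a).

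For (b), put $b=\log(1/\beta)$ and $U=\sum_j\Delta_j^+U_j$, and note that $|\Delta_j|\le b$. Changing one mark from $0$ to a ledger adds one commit and shortens at most one batch. It also spoils at most two safe commits, since safe commits to one ledger are at least $L$ apart. Hence $U$ changes by an amount in $[-3Mb,Mb]$.

At most $nk$ marks affect $U$. McDiarmid's inequality gives $U\ge\mathbb EU-Mb\sqrt{8nkx}$ with probability at least $1-e^{-x}$.

Given the marks, the log-belief ratio is a sum of at most $nk$ independent terms in $[-b,b]$. Its mean is at least $U-\sum_j\Delta_j^-N_j(k)$. By Hoeffding's inequality, it falls more than $b\sqrt{2nkx}$ below its mean with probability at most $e^{-x}$. Since $M\ge4$, part (b) follows. ∎

## IV. Analysis of the Bandwidth Limit

### A. Auxiliary Results

Let $H^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$ be the squared Hellinger distance. We use three standard facts.

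- **(F1)** $H$ is a metric and does not increase under a common map. The total variation distance satisfies $\mathrm{TV}^2\le1-(1-H^2)^2$ [19, Ch. 2].
- **(F2)** If $\zeta$ is a fair bit and $\Pi$ has conditional law $Q_\zeta$, then $\mathsf I(\zeta;\Pi)\ge H^2(Q_0,Q_1)$ [14].
- **(F3)** Suppose that players with private variables write messages on a common board. The set of values producing a given transcript is a product of one set per player [14].

One sensor observation contributes $\kappa=\log\cosh\alpha\in[\alpha^2/3,\alpha^2/2]$ to $\Phi$. Put $\psi(x)=x-1-\log x$. The first lemma turns near-independence into a bound on evidence.

**Lemma 2.** *Let $X$ consist of $q$ independent fair signs, let $Y$ take finitely many values, and let $\Lambda=\prod_{t\le q}(e^{\alpha X_t}/\cosh\alpha)$. Suppose that the law of $(X,Y)$ is within squared Hellinger distance $\delta$ of a law in which $X$ is uniform and independent of $Y$. If $\ell\ge1$ and $q\alpha^2\ell\le4$, then*
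$$\mathbb E\,\psi\big(\mathbb E[\Lambda\mid Y]\big)\le Cq\kappa\,(\ell\delta+e^{-\ell}).$$

*Proof.* We may assume $\delta\le1$. Let $\tau(Y)$ be the total variation distance between the conditional law of $X$ given $Y$ and the uniform law. Let $\rho(Y)$ be one minus their squared Hellinger distance. Cauchy–Schwarz gives $1-\delta\le(\mathbb E\rho^2)^{1/2}$, so (F1) gives $\mathbb E\tau^2\le2\delta$.

Put $\sigma^2=q\alpha^2\le4$ and $A=\{|\sum_tX_t|\le2\sqrt{q\ell}\}$, so that $\mathbb P(A^c)\le2e^{-2\ell}$. We have $\log\Lambda=\alpha\sum_tX_t-q\kappa$. The sub-Gaussian tail of this sum, together with $|e^z-1|\le|z|e^{|z|}$ and $\psi(e^z)\le z^2e^{|z|}$, gives
$$\mathbb E(\Lambda-1)^2\le C\sigma^2,\qquad\mathbb E\psi(\Lambda)^2\le C\sigma^4 .$$

On $A$ we have $|\log\Lambda|\le3\sigma\sqrt\ell\le6$. Thus $f=(\Lambda-1)\mathbf 1_A$ satisfies $\|f\|_\infty\le C\sigma\sqrt\ell$. Since $\mathbb E\Lambda=1$, Cauchy–Schwarz gives $|\mathbb Ef|\le C\sigma e^{-\ell}$.

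Let $\pi=\mathbb P(A^c\mid Y)$ and $\bar f=\mathbb E[f\mid Y,A]$, with $\bar f=0$ if $\pi=1$. The function $\psi$ is convex, and $\psi(x)\le C(x-1)^2$ for $x\ge e^{-6}$. Hence
$$\psi\big(\mathbb E[\Lambda\mid Y]\big)\le C(1-\pi)\bar f^2+\mathbb E[\psi(\Lambda)\mathbf 1_{A^c}\mid Y].$$
Moreover,
$$(1-\pi)\bar f^2\le\big(\mathbb E[f\mid Y]\big)^2+\pi\|f\|_\infty^2,\qquad \big|\mathbb E[f\mid Y]\big|\le|\mathbb Ef|+2\|f\|_\infty\tau .$$
Taking expectations gives the bound $C\sigma^2(\ell\delta+\ell e^{-2\ell}+e^{-\ell})$, which proves the claim. ∎

### B. Hard Schedules and Decoys

A *design* consists of the hub, a set of *positions* labelled as sensor or relay, and a random directed graph on them. Distinct positions choose their in-neighbors independently. Every position hears the hub, and the hub hears a fixed set of positions. We require at least twice as many non-hub agents of each kind as positions of that kind.

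Suppose that every position reaches the hub in at most $D-1$ hops, where $D\le L$. Put $g=\lfloor L/D\rfloor$. The design generates a schedule as follows.

1. Time is divided into *epochs* of $M$ iterations.
2. Each epoch independently draws the graph and a *placement*, which fills the positions with uniformly random distinct agents of the right kinds.
3. Each placed agent lives, always awake, for exactly that epoch. The other non-hub agents are down.
4. A message sent at an iteration divisible by $g$ is read by the sender's out-neighbors at the next iteration, if that lies in the same epoch. All other messages are lost. Inboxes are ordered by sender identity.

The delivered broadcasts of one agent in one epoch contain at most
$$R=B\lceil M/g\rceil\le4BMD/L\tag{1}$$
bits.

These schedules are admissible. Part (a) of Assumption 1 is clear. For part (b), take a remembered event at time $k$. If its epoch lasts until $k+(D-1)g$, it influences the hub by then. Otherwise it has influenced the hub by the end of the epoch, because only the hub carries information between epochs. Any mature non-hub event at a time $k'\ge k+L$ is influenced by a broadcast of the hub made at time $k'-g$ or later. Since $k'-g\ge k+(D-1)g$, part (b) holds.

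Now consider one epoch under $\theta_0$. Fix the random bits of the rule and the initial state of the hub, so that the rule is deterministic. Let $W$ consist of the placement, all observations, and the delivered broadcasts of the hub and of the positions it hears.

The next lemma says that a link hidden among $K$ decoys is almost useless, even though the hub can send feedback.

**Lemma 3 (Decoys).** *Suppose that the positions split into a base, a listener, branches $0,\dots,K$ with $K\ge1$, and a remainder, such that:*

- *(i) Base positions hear only the hub and the base. Branch positions hear only the hub, the base and their own branch. The branches are identically distributed copies of one pattern with a distinguished last position.*
- *(ii) The listener hears the hub, a fixed set of base positions, and the last position of branch $0$. It also hears the last position of each other branch independently with probability $1/4$, and nothing else.*
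- *(iii) Neither the hub nor the remainder hears branch $0$.*

*Then deleting the link from branch $0$ to the listener changes the law of $W$ by at most $20R/K$ in squared Hellinger distance.*

*Proof.* We build a protocol for two players, Alice and Bob, with inputs $a,b\in\{0,1\}^{K+1}$.

*The protocol.* The players share a random object $\Sigma$. It contains the hub's observations, the listener's agent and observations, the base, and $K+1$ *candidate* branches. The base and the candidates come with their agents, in-neighbors and observations. Everything is drawn as in the design, with distinct agents. By (i), either player can compute the broadcasts of the base and of each candidate from $\Sigma$ and the earlier broadcasts of the hub.

Alice runs the listener and lets it hear candidate $u$ exactly when $a_u=1$.

Bob puts the candidates with $b_u=0$ into uniformly random distinct slots among branches $1,\dots,K$, dropping one if there are $K+1$. He privately draws the other slots and the remainder, using agents that do not appear in $\Sigma$. The spare agents make this possible. He runs these positions and the hub.

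The players exchange the delivered broadcasts of the listener and the hub. Their transcript $\Pi$ has at most $2R$ bits.

*The information bound.* Following [14], draw independent fair bits $J_u$. If $J_u=0$, let $a_u$ be a fair bit and $b_u=0$. If $J_u=1$, let $a_u=0$ and $b_u$ be a fair bit. The pairs $(a_u,b_u)$ are independent given $(J,\Sigma)$, so
$$\sum_u\mathsf I(a_u,b_u;\Pi\mid J,\Sigma)\le2R .$$
Fix an index $u$ whose term is at most $2R/K$, and condition on $(\Sigma,J_{-u})$. The other inputs of Alice are then independent of Bob's other inputs and private draws. Let $\Pi_{xy}$ be the conditional law of $\Pi$ when $(a_u,b_u)$ is set to $(x,y)$. By (F2),
$$\mathbb E\big[H^2(\Pi_{00},\Pi_{10})+H^2(\Pi_{00},\Pi_{01})\big]\le4R/K .$$

By (F3), we can write $\Pi_{xy}(\pi)=\mathsf A_x(\pi)\mathsf B_y(\pi)$. Therefore $H(\Pi_{11},\Pi_{00})=H(\Pi_{10},\Pi_{01})$, and the triangle inequality gives
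$$H(\Pi_{11},\Pi_{01})\le H(\Pi_{00},\Pi_{10})+2H(\Pi_{00},\Pi_{01}).$$
By Cauchy–Schwarz, $\mathbb EH^2(\Pi_{11},\Pi_{01})\le20R/K$.

Let $\omega$ collect Bob's inputs and private draws. With $b_u=1$, the joint law of $(\Pi,\omega)$ has the form $\mathsf A_x(\pi)\mathsf B_1(\pi,\omega)$. Appending $\omega$ therefore does not change the Hellinger distance between the cases $x=1$ and $x=0$. The two laws of $(\Sigma,J_{-u},\Pi,\omega)$ are thus within squared distance $20R/K$.

*Identification with the design.* Keep $b_u=1$ and regard candidate $u$ as branch $0$. Bob does not need to run it, by (iii). Whatever the other inputs and slot choices are, the placement is uniform. The observations and all in-neighbor sets other than the listener's also have their prescribed law.

Each other candidate $t$ has $a_t=1$ independently with probability $1/4$, and it then has $b_t=0$ and occupies a slot. So the listener hears a uniformly random set of slots of size $\mathrm{Binomial}(K,1/4)$, independent of the rest of the design.

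Hence $a_u=1$ reproduces the design, and $a_u=0$ reproduces it with the link deleted. In both cases $W$ is the same function of $(\Sigma,\Pi,\omega)$. The claim follows from (F1). ∎

### C. Proof of the Main Result

*Proof of Theorem 2.* Call the hub and the positions it hears *exposed*. In both designs below, the positions split into *groups*, each containing exactly one exposed position. A group hears only its own members and exposed positions.

Let $Y$ consist of the placement and of the observations and delivered broadcasts of the exposed agents in one epoch. Let $\Lambda_v$ be the likelihood ratio, of $\theta_1$ to $\theta_0$, of the unexposed observations in group $v$.

Condition on the placement and the exposed observations. The groups are then players with independent private variables, namely their in-neighbor sets and unexposed observations. By (F3), the likelihood ratio of the broadcasts is $\prod_v\lambda_v$, where $\lambda_v=\mathbb E_{\theta_0}[\Lambda_v\mid Y]$. Since $\mathbb E_{\theta_0}\lambda_v=1$, the divergence between the two laws of $Y$ is
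$$\mathcal D=M\kappa\cdot\#\{\text{exposed sensors}\}+\sum_v\mathbb E_{\theta_0}\psi(\lambda_v).\tag{2}$$

We will bound (2) uniformly over deterministic rules and initial states of the hub. The hub's view is a function of the rule's random bits and the successive variables $Y$. By the chain rule, such a bound $\bar{\mathcal D}$ yields
$$D_{KL}(Q_0^k\|Q_1^k)\le\lceil k/M\rceil\,\bar{\mathcal D}\le 2k\bar{\mathcal D}/M .\tag{3}$$

**Part (a).** Let $d\ge1$ be the largest integer with $2^{d+2}(d+1)\le n$, and put $S=2^{d+1}-1$. Then $S\ge n/(8\log_2n)$. Let $2S$ agents be sensors and the others, including the hub, be relays.

For each $r=0,\dots,d$, the design contains $2^r$ paths of *class* $r$. Such a path has a sensor at depth $0$, followed by relays at depths $1,\dots,r$. Its last position is its *terminal*. Besides the links from the hub, there are three kinds of links:

- Each relay position hears its predecessor on its path.
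- Each position at depth $q\ge1$ hears each terminal of class $q-1$ independently with probability $1/4$.
- The hub hears all terminals.

There are $S$ sensor positions and at most $Sd$ relay positions, so there are enough spare agents. We take $D=d+2\le\log_2n$. The groups are the paths, and $\Phi(k)=S\kappa k$.

Fix a path $v$ of class $r\ge1$, and apply Lemma 3 as follows. The listener is the terminal of $v$, and branch $0$ is the rest of $v$. The other branches are the $K=2^{r-1}$ paths of class $r-1$. The base consists of the paths of class at most $r-2$.

Once the link is deleted, the observations of the sensor of $v$ are independent of $Y$. Lemma 2 therefore applies with $q=M$, $\ell=\log n$ and $\delta=40R/2^r$. The only exposed sensor is the one of class $0$, so (2) gives
$$\mathcal D\le M\kappa+CM\kappa\sum_{r=1}^d2^r\Big(\frac{R\log n}{2^r}+\frac1n\Big)\le CM\kappa\,Rd\log n .$$
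By (1) and (3),
$$\frac{D_{KL}(Q_0^k\|Q_1^k)}{\Phi(k)}\le\frac{CRd\log n}{S}\le C\,\Gamma\log^4n .$$

**Part (b).** Take $D=3$, so that $R\le12\Gamma n$. Put
$$w=\lceil(n/R)^{1/5}\rceil,\qquad K=\lfloor(n-1)/(2w+4)\rfloor\ge n/(24w).$$
The design has $K$ decoys and $K$ collectors, all heard by the hub. Each collector has $w$ feeders of its own and hears all of them. It also hears each decoy independently with probability $1/4$. Decoys and feeders hear only the hub. The groups are the single decoys and the collectors with their feeders, and $\Phi(k)\ge Kw\kappa k$.

If $R>n$, then $\Gamma>1/12$, and the claim follows from data processing. Otherwise $w\le2(n/R)^{1/5}$.

Fix a collector and delete the links from its feeders one at a time. Lemma 3 applies at each step. The current feeder is branch $0$, the decoys are the other branches, and the collector's other feeders form the base. By the triangle inequality, the total squared Hellinger distance is at most $\delta=20w^2R/K$.

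After all deletions, the observations of these feeders are independent of $Y$. Apply Lemma 2 with $q=wM$ and $\ell=w$, which is allowed because $w^2M\alpha^2\le4$. Then (2) gives
$$\mathcal D\le(2K+1)M\kappa+CKwM\kappa\Big(\frac{w^3R}K+e^{-w}\Big).$$
By (3),
$$\frac{D_{KL}(Q_0^k\|Q_1^k)}{\Phi(k)}\le C\Big(\frac1w+\frac{w^4R}{n}\Big)\le C\Big(\frac Rn\Big)^{1/5}\le C\,\Gamma^{1/5}.\qquad∎$$

**Remark 3.** The view of any other agent is determined by the rule's random bits, the past variables $Y$ and the current epoch. Its divergence exceeds the bound (3) by at most $nM\kappa$, so the same limits on the asymptotic rate hold for every agent.

*Proof of Corollary 1.* For the lower bound, use Theorem 1(a) and Remark 1 with $s=\min\{n,\lfloor B/(C_0\log(nk))\rfloor\}$. All $\Delta_j$ are nonnegative when $\theta$ is true. If $s=n$, then $\gamma\ge4$. Otherwise $\gamma\ge\Gamma/(2C_0\log(nk))$.

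For the upper bound, take the instance of Theorem 2(a) with $\alpha^2=1/(M\log n)$, and suppose that a rule secures $\eta$. Let $Z=\log(\mu^{\theta_0}/\mu^{\theta_1})$ at the hub at time $k$. Averaging over schedules gives
$$\mathbb E_{\theta_0}Z\ge\eta S\kappa(k-2M)-1\ge\eta\Phi(k)/2-1,\qquad\mathbb E_{\theta_1}e^Z\le e .$$
The Donsker–Varadhan inequality gives $\mathbb E_{\theta_0}Z\le D_{KL}(Q_0^k\|Q_1^k)+1$. Hence
$$\eta\le C\,\Gamma\log^4n+4/\Phi(k).$$
Finally, $\Phi(k)\ge n/(C\log^2n)$ and $\Gamma\ge1/n$, so the last term is absorbed. ∎

## V. Conclusions

Agents that keep their memory can wait for a quiet moment to contribute their evidence, so the network costs them only a delay. Agents that restart must get their evidence out before they lose it, and a receiver cannot cheaply separate it from messages that everyone else has also heard. Under Assumption 1, and in the parameter range of Corollary 1, this limits the guaranteed fraction of the centralized rate to $\min\{1,BM/(nL)\}$ up to logarithms. Algorithm 1 attains that limit.

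Three questions remain open. The logarithmic factors in Corollary 1 are probably not tight. For identical agents we have located the threshold, but below it we only place the fraction between $\Gamma$, up to a logarithm, and $\Gamma^{1/5}$. We also do not know how much is gained when senders are told how many agents hear each broadcast.
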